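# THE LOCAL MAXIMIZERS OF THE SMOOTHED C-STATISTIC: NUMBER, LOCATION AND ORACLE PROPERTY

Claude

*Autonomous unpublished manuscript*

Ma, Li, Lin and Li (2017) state the oracle property for *some* local maximizer of a penalized smoothed C-statistic, under the bandwidth conditions $nh\to\infty$ and $nh^4\to0$. We ask how many local maximizers there are, and whether *all* of them have this property. For a fixed number $d+1$ of active covariates, we find two sharp thresholds inside that bandwidth range. The local maximizer is unique with probability tending to one if and only if $n^2h^3\to\infty$. Below this threshold the number of local maximizers is asymptotic to an explicit multiple of $(n^2h^3)^{-d/2}$. All those near the true direction have the oracle limit law if and only if $nh/\log n\to\infty$.

The paper has five parts: (i) the problem and the main theorems; (ii) examples and consequences; (iii) technical lemmas; (iv) the proofs on number and location; (v) the proof of the oracle property and its extension to the SCAD penalty.

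## S1 The problem and main results

### S1.1 The smoothed C-statistic

Let $\xi_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $X_i\in\mathbb R^{d+1}$ and $d\ge1$ fixed. The law of $Y$ given $X$ is $P_Z$, where $Z=\beta_0^TX$ and $\|\beta_0\|=1$. The smoothed C-statistic is
$$C_h(\beta)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,\Phi\{\beta^T(X_i-X_j)/h\},\qquad\|\beta\|=1 .$$

The unsmoothed criterion is due to Han (1987), with limit theory by Sherman (1993) and Fan, Han, Li and Zhou (2020). Smoothed versions were studied by Lin and Peng (2013), Ma et al. (2017), and Han, Ji, Ji and Wang (2017). These works treat a global maximizer or suitably chosen local ones. To our knowledge, the whole set of local maximizers has not been described.

The closest work concerns the expected number of modes of a kernel density estimate (Mammen, Marron and Fisher, 1992; Konakov and Mammen, 1997; Geshkovski, Rigollet and Sun, 2024). We borrow from it the Kac–Rice approach and the division into three bandwidth regimes. Our results hold in probability or in law, and they locate the outermost maximizers.

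The main new difficulty is that the maximizers cluster around a random point, computed from the same data as the noise that creates them. That noise is the degenerate part of a U-statistic. Its importance at small bandwidths was emphasized, for a different estimator, by Cattaneo, Crump and Jansson (2014).

### S1.2 Regularity conditions

Define
$$\ell(y,z)=\int\operatorname{sgn}(y-y')P_z(dy'),\qquad G(z,z')=\int\ell(y,z')P_z(dy),$$
and let $\dot G(z)=\partial_1G(z,z)$ and $b(z)=(P_z\otimes P_z)(y\ne y')$. The following conditions are assumed throughout.

**(C.1)** $X$ has a positive density $p$. The measure-valued map $x\mapsto p(x)P_{\beta_0^Tx}$ is three times continuously differentiable in total variation norm. Its derivatives of orders $0,\dots,3$ have norm at most $Ce^{-c\|x\|}$.

**(C.2)** $G(z,z')>0$ for $z>z'$, and $\dot G$ is not identically zero.

Condition (C.1) asks for smoothness in $x$ only. The response may be continuous, binary or ordinal, and the design need not be elliptical. Condition (C.2) says that a larger index tends to give a larger response.

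Rotate coordinates so that $\beta_0=(1,0,\dots,0)^T$ and $X=(Z,U)$ with $U\in\mathbb R^d$. Since $C_h(\beta)+C_h(-\beta)$ is constant, it suffices to study the hemisphere $\beta(\theta)=(\sqrt{1-\|\theta\|^2},\theta)$. Let $\mathcal Z_n$ and $\mathcal M_n$ be the sets of critical points and local maximizers of $C_h$ as a function of $\theta$, $\|\theta\|<1$. Put $N_n=|\mathcal M_n|$.

For a function $g$, let $\nu_g(v)=\iint g(z)p(z,u)p(z,u+v)\,du\,dz$. Set
$$H=\frac12\int vv^T\nu_{\dot G}(v)\,dv,\qquad K(t)=\frac1{4\sqrt\pi}\int vv^Te^{-(v^Tt)^2/4}\nu_b(v)\,dv,\qquad\Gamma=K(0),$$
$$\psi(\xi)=\ell(y,z)\int(u-u')p(z,u')\,du',\qquad\Omega=E\psi\psi^T,\qquad\tilde\theta=\frac1n\sum_{i=1}^nH^{-1}\psi(\xi_i).$$
Let $W:\mathbb R^d\to\mathbb R^d$ be the centered stationary Gaussian field with covariance $K$. It is a smooth gradient field, and the symmetric matrix $\Xi=\nabla W(0)$ is independent of $W(0)$.

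These objects are nondegenerate. The function $G$ is continuous, so by (C.2) some $P_z$ is not a point mass, and $b>0$ on an interval. Hence $\nu_b>0$, and likewise $\nu_{\dot G}>0$. Thus $H$ and $\Gamma$ are positive definite. For symmetric $A\ne0$,
$$\operatorname{Var}\{\operatorname{tr}(A\Xi)\}=(8\sqrt\pi)^{-1}\int(v^TAv)^2\nu_b(v)\,dv>0 .$$
Under $P_z$, the variable $\ell(Y,z)$ has mean zero, and it is nonconstant when $b(z)>0$. Since $U$ has a density given $(Y,Z)$, the vector $\psi$ is centered and its law has a nonzero absolutely continuous component. In particular $\Omega$ is positive definite.

### S1.3 Main theorems

Write
$$\sigma=(n\sqrt h)^{-1},\qquad\kappa=h/\sigma=nh^{3/2}.$$
The degenerate part of the gradient has size $\sigma$ and varies on the scale $h$, so it adds curvature of order $1/\kappa$. Let $\det_+A$ equal $\det A$ if $A$ is positive definite, and $0$ otherwise.

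**Theorem 1 (Number).** *Let $h\to0$ and $nh\ge1$.*

*(1) If $\kappa\to\infty$, then with probability tending to one $N_n=1$ and $C_h$ has exactly two critical points on the sphere.*

*(2) If $\kappa\to\kappa_0\in(0,\infty)$, then $N_n$ converges in law to the number $N$ of points $t$ at which $W(t)=\kappa_0Ht$ and $\kappa_0H-\nabla W(t)$ is positive definite. Moreover $P(N\ge2)>0$ and $EN=E\det_+(\kappa_0H-\Xi)/\det(\kappa_0H)$.*

*(3) If $\kappa\to0$, then $\kappa^dN_n\xrightarrow{P}E(\det_+\Xi)/\det H>0$. More generally, for bounded continuous $f$,*
$$\kappa^d\sum_{\theta\in\mathcal Z_n}f\Big(\frac{\theta-\tilde\theta}{\sigma},-\kappa\nabla^2C_h(\theta)\Big)\xrightarrow{P}\frac{E\{f(H^{-1}W(0),\Xi)\,|\det\Xi|\}}{\det H}.\tag{S1.1}$$

The limit in part (2) is a Gaussian landscape with a quadratic drift, of the kind studied by Fyodorov (2004). Part (3) places a typical local maximizer at distance of order $\sigma$ from $\tilde\theta$. The outermost ones lie farther away. Let $\mathcal E=\{u:u^TH\Gamma^{-1}Hu\le1\}$.

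**Theorem 2 (Location).** *Let $nh\ge1$ and $\kappa\le n^{-c_0}$ for some $c_0>0$, and put $\rho_n=\{2d\log(1/\kappa)\}^{1/2}$. Then both $(\mathcal M_n-\tilde\theta)/(\sigma\rho_n)$ and $(\mathcal Z_n-\tilde\theta)/(\sigma\rho_n)$ converge in probability to $\mathcal E$ in Hausdorff distance.*

**Theorem 3 (Oracle law).** *Let $nh\to\infty$ and $nh^4\to0$, and let $T\sim N(0,H^{-1}\Omega H^{-1})$.*

*(1) If $nh/\log n\to\infty$, then $\sup_{\theta\in\mathcal Z_n}\sqrt n\|\theta-\tilde\theta\|\xrightarrow{P}0$. Hence $\sqrt n\,\hat\theta\xrightarrow{\mathcal L}T$ for every choice $\hat\theta\in\mathcal M_n$.*

*(2) If $nh/\log n\to c_1\in(0,\infty)$, then $\sqrt n\,\mathcal M_n\xrightarrow{\mathcal L}T+(d/c_1)^{1/2}\mathcal E$ in Hausdorff distance.*

*(3) If $nh/\log n\to0$, then $\sup_{\theta\in\mathcal M_n}\sqrt n\|\theta\|\xrightarrow{P}\infty$.*

Section S5.2 transfers these theorems to the SCAD-penalized criterion with polynomially many candidate covariates. We do not treat a growing number of active covariates.

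## S2 Examples and consequences

**Transformation models.** Let $Y=D(Z+e)$, with $D$ nondecreasing and nonconstant and $e$ independent of $X$. The conditions hold if $X$ is a finite mixture of nonsingular normal laws and $e$ is normal, logistic or Cauchy. Suppose $X\sim N(0,I)$, $e\sim N(0,\sigma_e^2)$ and $D$ is strictly increasing. Then $H=I/(2\pi\sigma_e)$, $\Gamma=I/(4\pi)$, and $\mathcal E$ is the ball of radius $\sqrt\pi\,\sigma_e$. For two covariates, $\operatorname{Var}(\Xi)=3/(4\pi)$, and Theorem 1(3) becomes
$$N_n=\{1+o_P(1)\}\,\sigma_e\sqrt{3/(2n^2h^3)}.$$

**Standard errors.** Let $n^{-1}\ll h\ll n^{-2/3}$, and pick $\hat\theta$ uniformly from $\mathcal M_n$. By (S1.1), $\sqrt n\,\hat\theta\xrightarrow{\mathcal L}T$, but the eigenvalues of $-\nabla^2C_h(\hat\theta)$ are of order $1/\kappa$. A sandwich interval that uses this matrix for $H$ therefore has coverage tending to zero, even if $\Omega$ is known.

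Display (S5.4) in the supplement of Ma et al. (2017) takes the variance of a Hessian entry to be of order $1/n$. There is also a term of order $\kappa^{-2}$, so that step fails in this range. For fixed $d$, our theorems show that a local maximizer with the oracle law nevertheless exists.

**Gradient ascent.** For $d=1$, the gradient flow started at a fixed $\theta\ne0$ stops at the outermost critical point on that side. If $nh/\log n\to c_1$, Theorem 2 shows that its asymptotic bias is $(\Gamma/c_1)^{1/2}H^{-1}n^{-1/2}$, directed towards the starting point.

**The opposite direction.** Local minimizers near $\beta_0$ correspond to local maximizers near $-\beta_0$. When $\kappa\to0$, (S1.1) thus shows that asymptotically half of all local maximizers on the sphere lie near $-\beta_0$.

## S3 Technical lemmas

Lemmas 1 and 2 give moment bounds and a Gaussian approximation with small relative error. Lemma 3 treats the smooth part of $C_h$. Lemma 4 handles the random center, and Lemma 5 controls nearly degenerate critical points.

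We assume $1/n\le h\le1$ and write $\langle x\rangle=1+\|x\|$. The symbol $\|\cdot\|_q$ is the $L^q$ norm, and $\zeta$ is a standard normal variable or vector. A term is $O(n^{-\infty})$ if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\infty})$. We write $A_n=\tilde O(a_n)$ if $\|A_n\|\le n^\epsilon a_n$ w.o.p. for every $\epsilon>0$.

The bounds $\|A_n\|_q\le C_qa_n$ for all $q$ imply $A_n=\tilde O(a_n)$. For fields whose Lipschitz constants are w.o.p. polynomial in $n$, a grid of polynomial size makes such bounds uniform in $\beta$. We use this without further comment.

Call a symmetric kernel $k$ *thin* if, for some $r$ and all $s\ge0$,
$$|k(\xi,\xi')|\le C\langle x\rangle^r\langle x'\rangle^r,\qquad E\{|k(\xi,\xi_1)|\langle X_1\rangle^s\}\le C_sh\langle x\rangle^r .$$
By (C.1), every symmetric kernel bounded by $C\langle x\rangle^r\langle x'\rangle^re^{-|\beta^T(x-x')|/h}$ is thin, uniformly over unit vectors $\beta$. If $k$ is thin, so is its degenerate part
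$$\bar k(\xi,\xi')=k(\xi,\xi')-Ek(\xi,\xi_1)-Ek(\xi_1,\xi')+Ek(\xi_1,\xi_2).$$

**Lemma 1** *Let $k$ be thin and $\Delta_j=\sigma\sum_{i<j}\bar k(\xi_i,\xi_j)$. For $q\ge2$ and $J\subset\{1,\dots,n\}$,*
$$\Big\|\sum_{j\in J}\Delta_j\Big\|_q\le C_q(|J|/n)^{1/2}.$$

**Proof.** Given $\xi_j$, Rosenthal's inequality bounds the $q$th absolute moment of $\sum_{i<j}\bar k(\xi_i,\xi_j)$ by $C\{(nh)^{q/2}+nh\}\langle X_j\rangle^{rq}$. Since $nh\ge1$, we get $\|\Delta_j\|_q\le Cn^{-1/2}$. The $\Delta_j$ are martingale differences, so the inequalities of Burkholder and Minkowski give the claim. $\square$

**Lemma 2** *Let $h\le n^{-1/2}$ and $n'\le n$, and let $M=\sum_{j\le n'}\Delta_j$ have fixed dimension. Suppose each coordinate of $\Delta_j$ is either as in Lemma 1, or equals $n^{-1/2}g(\xi_j)$ with $Eg=0$ and $|g|\le C\langle x\rangle$. Let $M^*$ be centered Gaussian with the same covariance $\Sigma$. For every Borel set $A$, with $n^{-1/30}$-neighborhood $A^+$,*
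$$P(M\in A)\le(1+Cn^{-1/20})P(M^*\in A^+)+O(n^{-\infty}),\tag{S3.1}$$
*and the same holds with $M$ and $M^*$ exchanged. There is also a coupling with $\|M-M^*\|_2\le Cn^{-1/120}$. All bounds are uniform over kernels with the same thinness constants.*

**Proof.** We use the martingale form of Lindeberg's method (see Bolthausen, 1982). Let $E_{j-1}$ denote expectation given $\xi_1,\dots,\xi_{j-1}$, and put $V_j=E_{j-1}\Delta_j\Delta_j^T$.

The entry of $V_j$ for two kernels $k,k'$ is $n^{-2}\sum_{i,i'<j}\Lambda(\xi_i,\xi_{i'})$, where $\Lambda$ is the symmetrization of $h^{-1}E\{\bar k(\xi,\xi_1)\bar k'(\xi',\xi_1)\}$. The two defining inequalities show that $\Lambda$ is thin, and it is degenerate. Treating the diagonal terms separately and using Lemma 1, this entry differs from its mean by at most $Cn^{-2}(n^{1/2}+nh^{1/2})$ in $L^q$.

The entry for a kernel and a function $g$ is $n^{-3/2}h^{-1/2}$ times a sum of independent centered terms bounded by $Ch\langle X_i\rangle^r$. Its $L^q$ norm is at most $Cn^{-1}h^{1/2}$. The remaining entries are constant. Hence
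$$\sum_jV_j=\Sigma+\tilde O(n^{-1/4}).$$

Put $S_j=\Sigma+n^{-1/5}I-\sum_{i\le j}V_i$. Replace $\Delta_j$ and $V_j$ by zero from the first $j$ at which $E_{j-1}\|\Delta_j\|^3>n^{-7/5}$ or $S_j$ is not positive semidefinite. This rule is predictable. With overwhelming probability it is never applied and $\|S_{n'}\|\le2n^{-1/5}$.

Let $L=n^{1/20}$, and let $0<f\le1$ satisfy $\|\nabla^lf\|\le CL^lf$ for $l\le3$. Then $f_S(x)=Ef(x+S^{1/2}\zeta)$ satisfies the same bounds, and so $f_S(x+y)\le e^{CL\|y\|}f_S(x)$. Define $u_j=f_{S_j}(\Delta_1+\dots+\Delta_j)$. Replacing $\Delta_j$ by $V_j^{1/2}\zeta$ in $u_j$ and averaging over $\zeta$ gives $u_{j-1}$. The first two conditional moments of these increments agree, so Taylor's formula yields
$$|E_{j-1}u_j-u_{j-1}|\le CL^3n^{-7/5}u_{j-1}+CL^3E_{j-1}\{\|\Delta_j\|^3I(\|\Delta_j\|>1/L)\}.$$
The last term has expectation $O(n^{-\infty})$. Iterating, $Eu_{n'}=\{1+O(n^{-1/4})\}u_0+O(n^{-\infty})$. Also $f_S/f=1+O(n^{-1/20})$ when $\|S\|\le2n^{-1/5}$. Therefore
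$$Ef(M)=\{1+O(n^{-1/20})\}Ef(M^*)+O(n^{-\infty}).$$

Take $f$ to be the indicator of the $\tfrac12n^{-1/30}$-neighborhood of $A$, convolved with the density proportional to $\exp\{-(1+L^2\|x\|^2)^{1/2}\}$. It has the required derivative bounds. It equals $1-O(n^{-\infty})$ on $A$ and $O(n^{-\infty})$ off $A^+$. This proves both forms of (S3.1).

By Strassen's theorem there is a coupling with $P(\|M-M^*\|>Cn^{-1/30})\le Cn^{-1/30}$. Bounded fourth moments then give the $L^2$ bound. $\square$

Let $k_\beta(\xi,\xi')=\operatorname{sgn}(y-y')[\Phi\{\beta^T(x-x')/h\}-1/2]$ and $\tau_h(\xi,\beta)=Ek_\beta(\xi,\xi_1)$. Up to a term free of $\beta$, Hoeffding's decomposition is $C_h=Q+R$, where
$$Q=\frac12E\tau_h+\frac1n\sum_i\{\tau_h(\xi_i,\beta)-E\tau_h\},\qquad R=\frac1{n(n-1)}\sum_{i<j}\bar k_\beta(\xi_i,\xi_j).$$
Derivatives on the sphere are taken in finitely many fixed charts, with the chart $\theta$ near $\beta_0$. The entries of $h^l\nabla^lk_\beta$ are thin for $l\ge1$. Lemma 1 gives, uniformly on the sphere,
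$$\nabla^lR=\tilde O(\sigma h^{1-l}).\tag{S3.2}$$

**Lemma 3** *Uniformly in $\|\theta\|\le1/2$, w.o.p.,*
$$\nabla Q(0)=H\tilde\theta+O(h^2),\quad\nabla^2Q(\theta)=-H+O(\|\theta\|+h)+\tilde O(n^{-1/2}),\quad\nabla^3Q(\theta)=O(1).$$
*All critical points of $C_h$ lie within $Ch^2+\tilde O(n^{-1/2})$ of $\{\beta_0,-\beta_0\}$.*

**Proof.** Let $\Psi_y(\beta,t)=\frac12\int\operatorname{sgn}(t-\beta^Tx)\,\ell(y,\beta_0^Tx)p(x)\,dx$. Substitute $x=O_\beta(w+t\beta_0)$, where $O_\beta$ is a rotation taking $\beta_0$ to $\beta$, chosen smoothly in each chart. The sign factor is then free of $(\beta,t)$. By (C.1), the derivatives of $\Psi_y$ up to order three are bounded uniformly in $(y,\beta,t)$.

We have $\tau_h(\xi,\beta)=E\Psi_y(\beta,\beta^Tx+h\zeta)$, which also defines $\tau_0$. It follows that $\|\nabla^l\tau_h\|\le C\langle x\rangle^l$ for $l\le3$, and
$$\|\nabla(\tau_h-\tau_0)\|\le Ch^2\langle x\rangle,\qquad\|\nabla^2(\tau_h-\tau_0)\|\le Ch\langle x\rangle^2 .$$
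Direct differentiation gives $\nabla\tau_0=\psi$ at $\theta=0$. This proves the claims on $\nabla Q(0)$ and $\nabla^3Q$.

The first two derivatives of the centered average in $Q$ are $\tilde O(n^{-1/2})$. Put $m=\frac12E\tau_0$. Since $\sigma\le n^{-1/2}$, we obtain uniformly on the sphere
$$\nabla C_h=\nabla m+O(h^2)+\tilde O(n^{-1/2}),\qquad\nabla^2Q=\nabla^2m+O(h)+\tilde O(n^{-1/2}).\tag{S3.3}$$
Now $m(\beta)=\frac14\int\operatorname{sgn}(\beta^Tw)\gamma(w)\,dw$, where
$$\gamma(w)=\int G\{\beta_0^T(x+w),\beta_0^Tx\}\,p(x+w)p(x)\,dx .$$
The function $\gamma$ and its gradient decay exponentially, and $\gamma(w)$ has the sign of $\beta_0^Tw$. The spherical gradient of $m$ is $\frac12\int_{\beta^\perp}w\gamma(w)\,dw$. It vanishes at $\pm\beta_0$, and elsewhere has positive inner product with $\beta_0$. This is a differential form of the identification argument of Han (1987).

Finally, $\partial_1\gamma(0,v)=\nu_{\dot G}(v)$, so $\nabla^2m=-H$ at $\theta=0$. By compactness, $\|\nabla m(\beta)\|\ge c\min_\pm\|\beta\pm\beta_0\|$. The remaining claims follow from (S3.3). $\square$

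For the rest of this section let $h\le n^{-0.65}$, and fix any $a$ with $0<a\le1/\{100(d+1)\}$. Put
$$r_n=n^{-0.45},\qquad\mathcal T=\{t:\|t\|\le r_n/h\},\qquad n'=n-\lceil n^{1-a}\rceil .$$
Let $R'$ be the part of $R$ with $i<j\le n'$, and define
$$F(t)=\sigma^{-1}\nabla C_h(\tilde\theta+ht),\qquad W^\theta(t)=\sigma^{-1}\nabla R'(\theta+ht).$$
By Lemma 1, $R-R'$ satisfies (S3.2) with an extra factor $n^{-a/2}$. By Lemma 3, the $C^2(3\mathcal T)$ norm of $\sigma^{-1}\nabla Q(\tilde\theta+ht)+\kappa Ht$ is $\tilde O(r_n^2/\sigma+\kappa r_n)=\tilde O(n^{-0.225})$. Hence the following event $\mathcal A_n$ holds w.o.p.:
$$\begin{gathered}\mathcal Z_n\cup\{\tilde\theta\}\subset\{\|\theta\|<r_n/2\},\qquad\|W^{\tilde\theta}\|_{C^2(3\mathcal T)}\le n^{a/100},\\ \|F(t)-W^{\tilde\theta}(t)+\kappa Ht\|_{C^2(3\mathcal T)}\le n^{-a/3}.\end{gathered}\tag{S3.4}$$
On $\mathcal A_n$, the points of $\mathcal Z_n$ correspond to the zeros of $F$ in $\mathcal T$. The last $n-n'$ observations hardly affect the degenerate part, and the next lemma uses them to randomize the center.

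**Lemma 4** *There are events $\mathcal B_n$ with $P(\mathcal B_n)\to1$ such that the following hold.*

*(1) If $A(\theta)$ is a jointly measurable family of events determined by $\xi_1,\dots,\xi_{n'}$, then*
$$P\{A(\tilde\theta)\cap\mathcal B_n\}\le Cn^{ad}\sup_{\|\theta\|\le r_n}P\{A(\theta)\}.$$

*(2) For fixed $q,l,L$, the moments $E\{\|W^{\tilde\theta}\|^q_{C^l(t+[-L,L]^d)}I(\mathcal B_n)\}$ are bounded uniformly in $t\in2\mathcal T$ and large $n$.*

*(3) If $t_n,t_n'\in\mathcal T$ are nonrandom and $\|t_n-t_n'\|\to\infty$, then $W^{\tilde\theta}(t_n+\cdot)$ and $W^{\tilde\theta}(t_n'+\cdot)$ converge jointly in law, in $C^2$ on compact sets, to independent copies of $W$.*

*(4) Uniformly in $\|\theta\|\le r_n$ and $t,t'\in3\mathcal T$, the covariance of any fixed derivatives of $W^\theta$ at $t$ and $t'$ (order zero included) is $O(\|t-t'\|^{-1}+r_n)$. If $t-t'$ is bounded, it differs by $o(1)$ from the corresponding covariance for $W$.*

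**Proof.** We begin with part (4). Write $w=(w_0,v)$, and let $\varrho(w)$ be the density of the measure $P(X_1-X_2\in dw,Y_1\ne Y_2)$. It is continuous, decays exponentially, and satisfies $\varrho(0,v)=\nu_b(v)$.

For a multi-index $\mu$ of order $l\ge1$, the kernel $h^l\partial_\theta^\mu k_\beta$ equals $\operatorname{sgn}(y-y')\Phi^{(l)}(\beta^Tw/h)v^\mu$ plus $r_n$ times a thin kernel, where $w=x-x'$. For thin kernels, $E\bar k\bar k'=Ekk'+O(h^2)$. With $\beta=\beta(\theta+ht)$ and $\beta'=\beta(\theta+ht')$, the covariance is therefore
$$\frac{1+o(1)}{2h}\int\Phi^{(l)}(\beta^Tw/h)\,\Phi^{(l')}(\beta'^Tw/h)\,v^{\mu+\mu'}\varrho(w)\,dw+O(r_n).$$
Replace the variable $w_0$ by $z=\beta^Tw/h$. Then $\beta'^Tw/h=\{1+o(1)\}z+v^Ts$, where $s=t'-t+O(r_n^2\|t'-t\|)$. The main term is at most $C\int e^{-|v^Ts|-c\|v\|}dv\le C/\|s\|$ in absolute value. For bounded $t-t'$, dominated convergence gives the corresponding derivative of
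$$\frac12\iint\phi(z+v^Tt)\,\phi(z+v^Tt')\,vv^T\nu_b(v)\,dz\,dv=K(t-t').$$

Next write $\sqrt n\,\tilde\theta=T'+T''$, the contributions of the first $n'$ observations and of the rest. We use Prokhorov's theorem: the central limit theorem holds in total variation for i.i.d. vectors with finite covariance and a nonzero absolutely continuous component (see Bally and Caramellino, 2016). On an enlarged space there is thus a centered Gaussian $T^*$ with the covariance of $T''$, independent of $\xi_1,\dots,\xi_{n'}$, such that $P(T^*\ne T'')\to0$. Its density $\varphi^*$ is at most $Cn^{ad/2}$ and has Lipschitz constant at most $Cn^{a(d+1)/2}$.

Let $\mathcal B_n=\{T^*=T'',\ \sqrt n\|\tilde\theta\|\le\log n\}$. For any nonnegative field $g$ determined by $\xi_1,\dots,\xi_{n'}$,
$$E\{g(\tilde\theta)I(\mathcal B_n)\}\le\int_{\|x\|\le\log n}E\{\varphi^*(x-T')\,g(x/\sqrt n)\}\,dx,\tag{S3.5}$$
with equality up to $o(1)$ if $g$ is uniformly bounded. This proves part (1).

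Let $J(\theta)$ list finitely many derivatives of $W^\theta$ at finitely many points of $3\mathcal T$. Take $g=f(J)$, where $f$ is bounded and Lipschitz or $f=\|\cdot\|^q$ with $q\ge1$. The vectors $T'$ and $J(\theta)$ are uncorrelated by Hoeffding's decomposition, so their Gaussian counterparts in Lemma 2 are independent. By the $L^2$ coupling, Lemma 1 and the Cauchy–Schwarz inequality, the right side of (S3.5) equals
$$\int_{\|x\|\le\log n}\varphi(x)\,Ef\{J^*(x/\sqrt n)\}\,dx+O\{n^{a(d+1)/2-1/120}(\log n)^d\}.$$
Here $\varphi$ is the $N(0,H^{-1}\Omega H^{-1})$ density and $J^*$ is the Gaussian counterpart of $J$. The error tends to zero by the choice of $a$.

Powers of the norm give bounded pointwise moments, and Sobolev's inequality then gives part (2). Bounded Lipschitz $f$ and part (4) give the finite-dimensional convergence in part (3). Tightness follows from part (2). $\square$

We use two facts from Azaïs and Wschebor (2009, Proposition 6.5 and Theorems 6.2, 6.4). First, a $C^2$ random map $V$ from a domain in $\mathbb R^d$ to $\mathbb R^d$, with uniformly bounded one-point densities, almost surely has no zero with singular Jacobian. Second, if $V$ is also Gaussian, then for bounded Borel sets $A$ and bounded $g\ge0$,
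$$E\sum_{t\in A,\,V(t)=0}g\{\nabla V(t)\}=\int_AE[g\{\nabla V(t)\}|\det\nabla V(t)|\mid V(t)=0]\,p_{V(t)}(0)\,dt.\tag{S3.6}$$
In particular, such a field almost surely has no zero in a given null set.

Call $\theta$ *$\delta$-flat* if $|\det\{\kappa\nabla^2C_h(\theta)\}|<\delta(1+\sqrt n\|\theta\|)^{-d-1}$.

**Lemma 5** *Let $N^\delta$ count the $\delta$-flat critical points with $\|\theta\|<r_n$. There are events $\mathcal C_n$ with $P(\mathcal C_n)\to1$ such that $E\{N^\delta I(\mathcal C_n)\}\le C\delta\kappa^{-d}$ for every $\delta>0$.*

**Proof.** Choose $z_0$ with $b(z_0)>0$, so that $P_{z_0}\{\ell(\cdot,z_0)>2c\}>0$ for some $c>0$. For $z$ in an interval $J$ around $z_0$, the measure $P_z$ dominates the positive part of $P_{z_0}-\int_J|\partial_sP_s|\,ds$. Also $\ell(y,z)$ is continuous in $z$, uniformly in $y$.

Taking $J$ short, we find a ball $\mathbb B$, with center $x_0$ and radius $r$, and a nonzero measure $\pi$, such that the law of $\xi$ dominates $\mathrm{Leb}|_{\mathbb B}\otimes\pi$ and $\ell(y,z)\ge c$ on this component. Attach to each $\xi_i$ a mark $\chi_i\in\{0,1\}$ recording whether it was drawn from this component.

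For $\beta=\beta(\theta)$, the spherical gradient of $C_h$ is $n^{-1}\sum_iw_iX_i^\perp$, where $X_i^\perp$ is the projection of $X_i$ on $\beta^\perp$ and
$$w_i=\frac1{(n-1)h}\sum_{j\ne i}\operatorname{sgn}(Y_i-Y_j)\,\phi\{\beta^T(X_i-X_j)/h\}.$$
Put $\eta_i=\chi_i\{1-2|\beta^T(X_i-x_0)|/r\}_+$. Then $n^{-1}\sum_i\eta_iw_i$ is a U-statistic whose kernel is $h^{-1}$ times a thin kernel. By Lemma 1 it differs from its mean by $\tilde O(n^{-1/2})$, uniformly in $\|\theta\|\le r_n$. For $X_i\in\mathbb B$, the conditional mean $E(w_i\mid\xi_i)$ converges uniformly to $\ell(Y_i,Z_i)\int p(Z_i,u)\,du$. So the mean of the U-statistic is bounded away from zero. By the Cauchy–Schwarz inequality, the event
$$\mathcal C_n=\Big\{\sum_{i:\eta_i>0}w_i^2\ge c'n\ \text{ for all }\|\theta\|\le r_n\Big\}$$
holds w.o.p. for some $c'>0$.

Fix $\theta$ and condition on all $(\chi_i,Y_i,\beta^TX_i)$. This fixes every $w_i$ and $\eta_i$, and leaves the $X_i^\perp$ independent. Those with $\eta_i>0$ are uniform on $d$-dimensional balls of radius at least $r/2$. Bobkov and Chistyakov (2014) show that if independent vectors in $\mathbb R^d$ have densities bounded by $m_i$, then the density of their sum is at most $(e^{-1}\sum_im_i^{-2/d})^{-d/2}$. It follows that, for all Borel $A$,
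$$P\{\nabla C_h(\theta)\in A,\ \mathcal C_n\}\le Cn^{d/2}\,\mathrm{Leb}(A).$$

Thus, almost surely on $\mathcal C_n$, all critical points with $\|\theta\|<r_n$ are nondegenerate. A change of variables near each of them gives
$$N^\delta\le\liminf_{\epsilon\to0}\frac C{\epsilon^d}\int_{\|\theta\|<r_n}I\{\|\nabla C_h(\theta)\|<\epsilon\}\,\delta\kappa^{-d}(1+\sqrt n\|\theta\|)^{-d-1}\,d\theta .$$
Fatou's lemma and the density bound complete the proof. $\square$

## S4 Proofs on number and location

**Proof of Theorem 1**

Critical points come in antipodal pairs, and w.o.p. none lies on the equator. For part (1) it therefore suffices to show that $\mathcal Z_n$ lies in a ball on which $C_h$ is strictly concave. Passing to subsequences, we may assume that either $h\ge n^{-0.65}$ for all $n$ or $h\le n^{-0.65}$ for all $n$. In the first case, (S3.2) gives $\nabla^2R=\tilde O(n^{-0.025})$, and Lemma 3 proves the claim. From now on $h\le n^{-0.65}$.

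Let $B(t)=2+\|W^{\tilde\theta}\|_{C^2(t+[-2,2]^d)}$. On $\mathcal A_n$, any zero $t'\in\mathcal T$ of $F$ in the cube $t+[0,1]^d$ satisfies
$$\kappa\|t'\|\le CB(t).\tag{S4.1}$$
Cover $\mathcal T$ by unit cubes and apply Markov's inequality and Lemma 4(2) with $q=d+1$. For $L\ge1$ this gives
$$P(F\text{ has a zero in }\mathcal T\text{ with }\|t\|\ge L)\le C\kappa^{-d-1}L^{-1}+o(1).\tag{S4.2}$$
If $\kappa\to\infty$, take $L=1$. On the unit ball, $\nabla F=-\kappa H+O_P(1)$ is negative definite with probability tending to one. This proves part (1).

For part (2), (S3.4) and Lemma 4(3) show that $F$ converges in law to $F_\infty(t)=W(t)-\kappa_0Ht$, in $C^2$ on compact sets. Almost surely the zeros of $F_\infty$ are nondegenerate and avoid the sphere $\|t\|=L$. Such zeros, and the signatures of their Jacobians, are stable under small $C^1$ perturbations. Hence the number of local maximizers with $\|t\|<L$ converges in law. The bound (S4.2) holds for $F_\infty$ by the same argument, so we may let $L\to\infty$. The formula for $EN$ follows from (S3.6) and the independence of $W(t)$ and $\nabla W(t)$.

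To show $P(N\ge2)>0$, take $t_1,t_2$ so far apart that the pairs $(W(t_i),\nabla W(t_i))$ have a nondegenerate joint law. The conditional mean of $W$ given $W(t_i)=\kappa_0Ht_i$ and $\nabla W(t_i)=0$, $i=1,2$, belongs to the Cameron–Martin space. It therefore lies in the support of $W$. Every gradient field sufficiently close to it in $C^1$ near $t_1$ and $t_2$ has $N\ge2$.

For part (3), we may assume $0\le f\le1$. Let $n_f(t)$ be the sum of $f\{\kappa t',-\nabla F(t')\}$ over the zeros $t'$ of $F$ in $(t+[0,1]^d)\cap\mathcal T$. On $\mathcal A_n$, the left side of (S1.1) is $\kappa^d\int n_f(t)\,dt$. Define the truncation
$$n_f^L(t)=\min\{n_f(t),L\}\,I(\kappa\|t\|\le L).$$

We first bound the truncation error on $\mathcal D_n=\mathcal A_n\cap\mathcal B_n\cap\mathcal C_n\cap\{\sqrt n\|\tilde\theta\|\le A\}$, for a fixed $A$. Let $n^*(t)$ count the zeros in the cube that are not $\delta$-flat. Since $\sqrt n\,h\le\kappa$, (S4.1) gives $\sqrt n\|\tilde\theta+ht'\|\le A+CB(t)$ at each of them. So $|\det\nabla F(t')|\ge c_{A,\delta}B(t)^{-d-1}$.

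Both $\nabla F$ and $\nabla^2F$ are bounded by $CB(t)$ on $t+[-2,2]^d$. The least singular value of $\nabla F(t')$ is therefore at least $c_{A,\delta}B(t)^{-2d}$, and no other zero lies within $c_{A,\delta}B(t)^{-2d-1}$ of $t'$. Comparing volumes,
$$n^*(t)\le C_{A,\delta}\,B(t)^{d(2d+1)}\,I\{CB(t)\ge1+\kappa\|t\|\}.$$
Lemma 4(2) now gives $E\{n^*(t)^2I(\mathcal D_n)\}\le C_{A,\delta}(1+\kappa\|t\|)^{-d-1}$. The difference $n_f(t)-n_f^L(t)$ is at most the number of $\delta$-flat zeros in the cube plus $n^*(t)^2\{L^{-1}+I(\kappa\|t\|>L)\}$. By Lemma 5,
$$E\Big\{I(\mathcal D_n)\,\kappa^d\int(n_f-n_f^L)\,dt\Big\}\le C\delta+C_{A,\delta}/L.\tag{S4.3}$$

Next,
$$\kappa^d\int n_f^L\,dt=\int_{\|u\|\le L}\min\{n_f(u/\kappa),L\}\,du .$$
For fixed $u$, the field $F(u/\kappa+\cdot)$ converges in law to $W-Hu$. By stability of zeros, $n_f(u/\kappa)$ converges in law to
$$n_u=\sum_{t\in[0,1]^d,\,W(t)=Hu}f\{u,-\nabla W(t)\}.$$
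For $u\ne u'$, Lemma 4(3) gives joint convergence to independent limits. Bounded convergence, applied to the mean and the variance, yields
$$\kappa^d\int n_f^L\,dt\xrightarrow{P}\int_{\|u\|\le L}E\min(n_u,L)\,du .$$

By (S3.6), $En_u=p_{W(0)}(Hu)\,E\{f(u,\Xi)|\det\Xi|\}$, whose integral over $u$ is the right side of (S1.1). Using (S4.3), let $L\to\infty$, then $\delta\to0$, then $A\to\infty$. This proves (S1.1).

Finally, $N_n$ lies between the numbers of critical points with negative definite and negative semidefinite Hessian. The limit measure gives no mass to singular matrices, so the claim for $N_n$ follows. $\square$

**Proof of Theorem 2**

Write $|x|_\Gamma=(x^T\Gamma^{-1}x)^{1/2}$. For $\theta=\tilde\theta+ht$ we have $(\theta-\tilde\theta)/(\sigma\rho_n)=\kappa t/\rho_n$. Note that $e^{-\rho_n^2/2}=\kappa^d$ and that $\rho_n^2$ is of exact order $\log n$.

*No critical point lies far outside the ellipsoid.* Fix $\eta>0$ and choose $a\le c_0\eta/2$. Suppose $F$ has a zero in $\mathcal T$ with $|\kappa Ht|_\Gamma>(1+3\eta)\rho_n$. On $\mathcal A_n$, the nearest point $t$ of the lattice $n^{-a}\mathbb Z^d$ lies in $2\mathcal T$ and satisfies, with $\theta=\tilde\theta$,
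$$|\kappa Ht|_\Gamma\ge(1+2\eta)\rho_n,\qquad\|W^\theta(t)-\kappa Ht\|\le1.\tag{S4.4}$$
For nonrandom $\theta$, Lemmas 2 and 4(4) bound the probability of (S4.4) at a given $t$ by $C\exp[-\{1-o(1)\}|\kappa Ht|_\Gamma^2/2]+O(n^{-\infty})$. The sum over the lattice is at most
$$Cn^{ad}\kappa^{-d}e^{-(1+\eta)^2\rho_n^2/2}\le Cn^{ad}\kappa^{2d\eta}.$$
By Lemma 4(1), the probability at $\theta=\tilde\theta$ is at most $Cn^{2ad-2c_0d\eta}+o(1)$, which tends to zero.

*Local maximizers approach every interior point.* Fix $u$ with $s=|Hu|_\Gamma^2<1$. Choose $\omega\in(0,1/100]$ with $(2d+1)\omega<c_0d(1-s)$, and take $a=\omega/(4d)$. The set
$$\mathcal G=\{t\in n^\omega\mathbb Z^d:\|\kappa t-\rho_nu\|\le1\}$$
lies in $\mathcal T$ and has at least $c(\kappa n^\omega)^{-d}$ points. For $t\in\mathcal G$ and $\|\theta\|\le r_n$, let
$$A_t(\theta)=\{\|W^\theta(t)-\kappa Ht\|\le n^{-a},\ \|\nabla W^\theta(t)+3I\|_F\le1\}.$$
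Let $\pi_t$ be the probability of this event for the Gaussian counterpart of $(W^\theta(t),\nabla W^\theta(t))$. Its covariance converges uniformly to that of $(W(0),\Xi)$. So its density is $\kappa^{ds}n^{o(1)}$ on a unit neighborhood of the defining set. Hence $\pi_t=\kappa^{ds}n^{-ad+o(1)}$, and $\sum_{t\in\mathcal G}\pi_t\ge n^\omega$ for large $n$.

Enlarging or shrinking the defining set by $n^{-1/30}$ changes $\pi_t$ by a relative amount $n^{a-1/30+o(1)}\le n^{-\omega}$. For $t\ne t'$, the cross-covariances are $O(n^{-\omega})$ by Lemma 4(4). At arguments of norm $O(\sqrt{\log n})$, the joint Gaussian density is thus $1+O(n^{-\omega}\log n)$ times the product of the marginal densities. Lemma 2 gives, uniformly,
$$P\{A_t(\theta)\}=\{1+O(n^{-\omega})\}\pi_t,\qquad P\{A_t(\theta)\cap A_{t'}(\theta)\}\le(1+Cn^{-\omega/2})\pi_t\pi_{t'} .$$
By Chebyshev's inequality, the probability that no $A_t(\theta)$ occurs is $O(n^{-\omega/2})$. Since $ad=\omega/4$, Lemma 4(1) shows that some $A_t(\tilde\theta)$ occurs with probability tending to one.

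On $A_t(\tilde\theta)\cap\mathcal A_n$ we have $\|F(t)\|\le2n^{-a/3}$, and $\nabla F\le-I$ on the ball of radius $n^{-a/10}$ around $t$. Hence $v^TF(t+v)<0$ whenever $\|v\|=n^{-a/10}$. The maximum of $C_h(\tilde\theta+h\,\cdot)$ over this ball is therefore interior. It gives $\theta\in\mathcal M_n$ with $(\theta-\tilde\theta)/(\sigma\rho_n)=u+o(1)$. Applying this to a finite net of interior points of $\mathcal E$ completes the proof. $\square$

## S5 The oracle property of all local maximizers

### S5.1 Proof of Theorem 3

For part (1) we again argue along subsequences. Suppose first that $h\ge n^{-5/6}$. By Lemma 3, all $\theta\in\mathcal Z_n$ are $\tilde O(n^{-1/2})$. Expanding $\nabla Q(\theta)+\nabla R(\theta)=0$ and using (S3.2), we get uniformly over $\mathcal Z_n$
$$H(\theta-\tilde\theta)=O_P(h^2)+\tilde O(n^{-1}+hn^{-1/2}+\sigma)=o_P(n^{-1/2}).$$
If $h\le n^{-5/6}$, Theorem 2 applies, and $n\sigma^2\rho_n^2\le d\log n/(nh)\to0$. Since $\sqrt n\,\tilde\theta\xrightarrow{\mathcal L}T$, part (1) follows.

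In parts (2) and (3), $\log(1/\kappa)\sim\frac12\log n$, so $n\sigma^2\rho_n^2\sim d\log n/(nh)$. Both claims follow from Theorem 2 and $\sqrt n\,\tilde\theta\xrightarrow{\mathcal L}T$. $\square$

### S5.2 The SCAD-penalized criterion

Return to the original coordinates, and suppose $X$ consists of the active covariates among $m_n$ candidates. On the unit sphere of $\mathbb R^{m_n}$, consider
$$PC_h(\beta)=C_h(\beta)-\sum_kp_{\lambda_n}(|\beta_k|).$$
Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001). It equals $\lambda t$ for $t\le\lambda$ and is constant beyond a fixed multiple of $\lambda$. We add two conditions.

**(P.1)** $\lambda_n\to0$, $\lambda_n\ge n^{-1/2+c}$ and $m_n\le n^C$ for some constants $c,C>0$.

**(P.2)** All $d+1$ coordinates of $\beta_0$ are nonzero. For each inactive covariate $X^{(k)}$, the law of $Y$ given $(X,X^{(k)})$ is $P_Z$, and $(X,X^{(k)})$ satisfies (C.1) with constants free of $k$ and $n$.

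Condition (P.1) makes the penalty dominate the inactive scores. Condition (P.2) lets us bound those scores uniformly.

**Corollary 1** *Assume also (P.1), (P.2), $nh\ge1$ and $nh^4\to0$, and let $r=\frac12\min_k|\beta_{0k}|$. With probability tending to one, the local maximizers of $PC_h$ that have the true support and lie within $r$ of $(\beta_0,0)$ are exactly the points $(\beta(\theta),0)$, $\theta\in\mathcal M_n$.*

Thus the conclusions of Theorems 1–3 about $\mathcal M_n$ hold for these penalized estimators. Under $nh\to\infty$ and $nh^4\to0$, all of them have the oracle limit law if and only if $nh/\log n\to\infty$.

**Proof.** Within distance $r$ of the truth, the penalty on the active coordinates is locally constant for large $n$. Every local maximizer of the stated kind therefore comes from $\mathcal M_n$.

For the converse, apply the first part of (S3.3) to $(X,X^{(k)})$. Its proof uses only the upper bounds in (C.1). The population gradient is Lipschitz, uniformly in $k$, and vanishes at $(\beta_0,0)$. Since all $\theta\in\mathcal M_n$ are $\tilde O(n^{-1/2})$, a union bound gives
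$$\max_{k\text{ inactive}}\ \sup_{\theta\in\mathcal M_n}|\partial_kC_h(\beta(\theta),0)|=\tilde O(n^{-1/2}).$$
This is less than $\lambda_n/4$ w.o.p. Write a unit vector near $(\beta(\theta),0)$ as $(\sqrt{1-\|w\|^2}\,\beta',w)$ with $\|\beta'\|=1$. By continuity of the gradient, on a sufficiently small neighborhood,
$$PC_h(\sqrt{1-\|w\|^2}\,\beta',w)\le PC_h(\beta',0)-\frac{\lambda_n}2\sum_k|w_k|\le PC_h(\beta(\theta),0).$$
Hence $(\beta(\theta),0)$ is a local maximizer of $PC_h$. $\square$
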